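# A short proof of the mean squared error rate for kernel regression on a Riemannian manifold under α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns Pelletier's kernel estimator for the regression of a bounded real response on a covariate in a compact Riemannian manifold, when the observations are α-mixing. We give a short, self-contained proof of the theorem of Nefzi, Yao and Khardani (2025) that its mean squared error is $O(h^4+1/(nh^d))$ uniformly on the manifold. The proof needs no asymptotic variance computation and holds for every sample size. A separate short argument recovers the exact asymptotic constants under the same mixing rate.

**Key words:** Kernel regression, Riemannian manifolds, Strong mixing, Mean squared error

## 1. Introduction

Directions, rotations and shapes are naturally represented as points of a manifold (Mardia and Jupp (2000), Pennec (2006)). When such a variable is used to predict a real response and no parametric model is available, kernel smoothing is a standard tool. Pelletier (2005, 2006) constructed kernel estimators of the density and of the regression function on a closed Riemannian manifold, and Henry and Rodriguez (2009) studied a robust version. These works treat independent samples.

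For α-mixing samples, Nefzi, Yao and Khardani (2025), cited below as NYK, bound the mean squared error (MSE) of the regression estimator uniformly on the manifold. This is their Theorem 4.1. They first find the exact asymptotics of two variances and one cross-covariance, each time splitting the lags at a tuned threshold. They then replace the random denominator by its limit, a step whose $L^2$ error they do not estimate. In Euclidean space, moments of such ratios are studied by Collomb (1977), Bosq (1998, Chapter 3) and Doukhan and Lang (2009). The last paper allows unbounded responses, and its MSE bound requires a moment of the denominator of order greater than two.

We prove the theorem directly, from three observations.

1. The estimator is bounded, so an exact identity removes its denominator.
2. The kernel is radial, so the first-order term of the bias vanishes.
3. The covariance at lag $k$ is both $O(1)$ and $O(h^{-2d}\alpha(k))$. It is therefore $O(h^{-d}\sqrt{\alpha(k)})$, which is summable in $k$.

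The cross-covariance, the thresholds, the curvature expansion and the linearization of the ratio all disappear, and no higher moment replaces them.

The ingredients are classical, and the simplification is that they suffice. The identity and the two covariance bounds belong to the Euclidean theory (Bosq (1998), Chapters 1–3). Interpolating between two covariance bounds is a familiar device under weak dependence (see Doukhan and Louhichi (2001)).

The exact constants do require a linearization. We justify it by a truncated third-moment bound for the denominator, Lemma 3.3, whose proof adapts the telescoping method of Rio (1995). It uses no blocking, exponential inequality or central limit theorem. We have not found this treatment of the denominator elsewhere.

Section 2 fixes the setting and assumptions. Sections 3 and 4 state the auxiliary and main results, and Section 5 proves them. The whole proof of the main theorem is in Sections 5.1–5.3.

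## 2. Preliminaries and estimators

### 2.1 Theoretical framework

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary process in $\mathcal M\times\mathbb R$. Each $Z_t$ is distributed as $(X,Y)$, with joint density $f_{X,Y}$. Write $f$ for the density of $X$, and set
$$\varphi(x)=\int y\,f_{X,Y}(x,y)\,dy,\qquad \sigma_2(x)=\mathbb E(Y^2\mid X=x).$$
The regression function is $r=\varphi/f$ where $f>0$, and $r=0$ elsewhere. With $\mathcal F_i^j=\sigma(Z_t:i\le t\le j)$, the mixing coefficients are
$$\alpha(k)=\sup_{i\ge1}\ \sup_{A\in\mathcal F_1^i,\ B\in\mathcal F_{i+k}^\infty}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$

### 2.2 Geometrical setting

The manifold $(\mathcal M,g)$ is compact, without boundary and of dimension $d$. It has distance $d_g$ and volume measure $\mu_g$. Fix a finite $h^*$ with $0<h^*\le \mathrm{inj}(\mathcal M)$; the radius $h^*$ of NYK is such a number. Let $B(1)$ be the unit ball of $T_x\mathcal M$.

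The volume density $\theta_x(y)$ is the Jacobian of $\exp_x$ at $\exp_x^{-1}(y)$, and $\theta_x(x)=1$. It is continuous and positive on the compact set $\{(x,y):d_g(x,y)\le h^*/2\}$, so it is bounded away from zero there.

### 2.3 The kernel estimator of interest

For $x\in\mathcal M$ and a bandwidth $h=h_n\in(0,h^*/2)$, put
$$w(y)=\frac1{h^d\,\theta_x(y)}K\Big(\frac{d_g(x,y)}h\Big),\qquad W_i=w(X_i),$$
with $w(y)=0$ when $d_g(x,y)>h$. Pelletier's estimators are
$$f_n(x)=\frac1n\sum_{i=1}^nW_i,\qquad \varphi_n(x)=\frac1n\sum_{i=1}^nY_iW_i,\qquad r_n(x)=\frac{\varphi_n(x)}{f_n(x)},$$
with $r_n(x)=0$ when $f_n(x)=0$. For bounded measurable $s$, the substitution $y=\exp_x(hv)$ gives
$$\int_{\mathcal M}w\,s\,d\mu_g=\int_{B(1)}K(\|v\|)\,s(\exp_x(hv))\,dv.\tag{1}$$

### 2.4 Assumptions

**H1:** $K:[0,\infty)\to[0,\infty)$ is bounded and measurable, vanishes outside $[0,1]$, and satisfies $\int_{\mathbb R^d}K(\|v\|)\,dv=1$.

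**H2:** $\alpha(k)=O(k^{-\nu})$ for some $\nu>2$.

**H3:** $h_n\to0$ and $nh_n^d\to\infty$.

**H4:** (1) $\sigma_2$ is continuous at $x$. (2) $Y$ is bounded.

**H5:** $f$ and $\varphi$ are of class $C^2$ on $\mathcal M$.

**H6:** For $j\ge2$, $(X_1,X_j)$ has a density $f_{1,j}$, and $\sup_{j\ge2}\sup_{y,z}|f_{1,j}(y,z)-f(y)f(z)|<\infty$.

### 2.5 Comments

These are the assumptions of NYK, without the clauses that we do not need. Three conditions used in their proofs are made explicit here.

- **Mixing concerns the pairs $Z_t$.** NYK display the coefficients of $(X_t)$, but apply them to functions of $(X_t,Y_t)$. The theorem is false if only $(X_t)$ is mixing (Section 5.7(a)).
- **The density is positive at the points considered.** NYK assume this in the proof of their Theorem 4.1, and it cannot be dropped (Section 5.7(b)).
- **The limit statements assume $h_n\to0$.** Theorem 4.1 itself does not use H3.

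After rescaling $Y$, we assume throughout that $|Y|\le1$. The letter $C$ denotes constants that may change from line to line but do not depend on $x$, $n$, $h$ or the time indices. We often omit the argument $x$.

## 3. Auxiliary results

Set
$$\tau=\frac1{nh^d},\qquad \delta_k(h)=\min\{h^d,\ h^{-d}\alpha(k)\},\qquad \delta(h)=\sum_{k\ge1}\delta_k(h).$$
A minimum is at most the geometric mean, so $\delta_k(h)\le\sqrt{\alpha(k)}$. This is summable under H2. By dominated convergence,
$$\delta(h)\le C\qquad\text{and}\qquad \delta(h)\to0\ \text{ as }h\to0.\tag{2}$$

The three lemmas below assume H1, H2, H4(2), H5 and H6.

**Lemma 3.1.** *Let $(s,s_n)$ be $(f,f_n)$ or $(\varphi,\varphi_n)$. Then $|\mathbb Es_n(x)-s(x)|\le Ch^2$. Moreover, for fixed $x$, as $h\to0$,*
$$\mathbb Es_n(x)-s(x)=\frac{h^2}2\int_{B(1)}K(\|v\|)\,\mathrm{Hess}\,s(x)(v,v)\,dv+o(h^2).$$

**Lemma 3.2.** *(i) Let $1\le i<j$. Suppose that $U$ is $\mathcal F_1^i$-measurable with $|U|\le1+W_i$, and that $U'$ is $\mathcal F_j^j$-measurable with $|U'|\le W_j$. Then*
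$$|\mathrm{Cov}(U,U')|\le Ch^{-d}\delta_{j-i}(h).$$

*(ii) Let $T=n^{-1}\sum_{i=1}^nu(Y_i)W_i$, where $u:[-1,1]\to[-1,1]$ is measurable. Then, with $C$ independent of $u$,*
$$\big|V(T)-n^{-1}V(u(Y_1)W_1)\big|\le C\tau\delta(h)\qquad\text{and}\qquad V(T)\le C\tau.$$

The last lemma is used only for the exact constants.

**Lemma 3.3.** *If $\tau\le1$, then $D=f_n(x)-\mathbb Ef_n(x)$ satisfies*
$$\mathbb E\min\{D^2,|D|^3\}\le C\tau\big(\delta(h)+\sqrt\tau\big).$$

## 4. Asymptotic results

### 4.1 Rate of convergence in mean squared error

**Theorem 4.1.** *Assume H1, H2, H4(2), H5 and H6. For all $n\ge1$, $0<h<h^*/2$ and $x\in\mathcal M$,*
$$f(x)^2\,\mathbb E\big(r_n(x)-r(x)\big)^2\le C\Big(h^4+\frac1{nh^d}\Big).\tag{3}$$
*In particular, if $f>0$ on $\mathcal M$, then*
$$\sup_{x\in\mathcal M}\mathbb E\big(r_n(x)-r(x)\big)^2\le C\Big(h^4+\frac1{nh^d}\Big).\tag{4}$$

**Remark 4.1.** The proof uses H2 only to bound $\delta(h)$, so the theorem also holds at the endpoint $\nu=2$. Indeed, if $\alpha(k)\le Ak^{-2}$, then
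$$\delta(h)\le\int_0^\infty\min\{h^d,Ah^{-d}t^{-2}\}\,dt=2\sqrt A.$$

### 4.2 Bias, variance and optimal bandwidth

At a point $x$ with $f(x)>0$, define
$$b=\frac1{2f(x)}\int_{B(1)}K(\|v\|)\big(\mathrm{Hess}\,\varphi(x)-r(x)\,\mathrm{Hess}f(x)\big)(v,v)\,dv,$$
$$C_1=b^2,\qquad C_2=\frac{\sigma_2(x)-r(x)^2}{f(x)}\int_{B(1)}K^2(\|v\|)\,dv.$$

**Proposition 4.1.** *Assume H1–H6 and $f(x)>0$. Then*
$$\mathbb Er_n(x)-r(x)=b\,h_n^2+o(h_n^2)+O\Big(\frac1{nh_n^d}\Big),\tag{5}$$
$$V(r_n(x))=\frac{C_2+o(1)}{nh_n^d}.\tag{6}$$

**Corollary 4.1.** *Under the same assumptions,*
$$MSE(x)=C_1h_n^4+\frac{C_2}{nh_n^d}+o\Big(h_n^4+\frac1{nh_n^d}\Big).$$
*If $C_1,C_2>0$, the leading part is minimized by $h_n=C_0n^{-1/(d+4)}$, where $C_0=(dC_2/(4C_1))^{1/(d+4)}$. For this bandwidth,*
$$MSE(x)=\big(C_0^4C_1+C_0^{-d}C_2+o(1)\big)\,n^{-4/(d+4)}.$$

### 4.3 Convergence in probability

**Theorem 4.2.** *Under H1–H6, $r_n(x)\to r(x)$ in probability whenever $f(x)>0$. If $f>0$ on $\mathcal M$, then $\sup_x\mathbb P(|r_n(x)-r(x)|>\varepsilon)\to0$ for every $\varepsilon>0$.*

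**Remark 4.2.** NYK state (5) without its last term. That term is negligible when $nh_n^{d+2}\to\infty$, in particular at the optimal bandwidth. They also state that $\sup_x|r_n(x)-r(x)|\to0$ in probability. Both of these stronger statements can fail under H1–H6 (Section 5.7(c)). Theorem 4.1 is not affected.

## 5. Proofs

### 5.1 Proof of Lemma 3.1

In both cases $\mathbb Es_n(x)=\int ws\,d\mu_g$. For $v\in B(1)$, Taylor's formula along the geodesic $\gamma(t)=\exp_x(tv)$ gives
$$s(\exp_x(hv))=s(x)+h\langle\mathrm{grad}\,s(x),v\rangle+h^2\int_0^1(1-t)\,\mathrm{Hess}\,s\big(\dot\gamma(th),\dot\gamma(th)\big)\,dt.$$
Insert this in (1). The first term contributes $s(x)$. The second is odd in $v$ and contributes zero. The last integral is bounded uniformly, because $\|\dot\gamma\|\le1$ and $\mathcal M$ is compact. This proves the bound. As $h\to0$, that integral tends to $\frac12\mathrm{Hess}\,s(x)(v,v)$, and dominated convergence gives the expansion. ∎

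### 5.2 Proof of Lemma 3.2

The functions $K$, $1/\theta_x$, $f$ and $f_{1,j}$ are uniformly bounded on the relevant sets, and $\int w\,d\mu_g=1$ by (1). Hence
$$0\le W_i\le Ch^{-d},\qquad \mathbb EW_i\le C,\qquad \mathbb E(W_iW_j)\le C\quad(i\ne j).\tag{7}$$

(i) By (7), $|\mathrm{Cov}(U,U')|\le\mathbb E|UU'|+\mathbb E|U|\,\mathbb E|U'|\le C$. Also $|U|,|U'|\le a:=Ch^{-d}$. Writing $U+a=\int_{-a}^a\mathbf 1_{\{U>s\}}\,ds$, and likewise for $U'$, gives Hoeffding's identity and with it the usual mixing bound:
$$|\mathrm{Cov}(U,U')|=\Big|\int_{-a}^a\!\int_{-a}^a\mathrm{Cov}\big(\mathbf 1_{\{U>s\}},\mathbf 1_{\{U'>t\}}\big)\,ds\,dt\Big|\le4a^2\alpha(j-i).$$
The smaller of the two bounds is at most $Ch^{-d}\delta_{j-i}(h)$.

(ii) Expand $V(T)$. Each positive lag occurs at most $2n$ times, so by (i) the off-diagonal terms total at most $C\tau\delta(h)$ in absolute value. The diagonal terms total $n^{-1}V(u(Y_1)W_1)\le n^{-1}\mathbb EW_1^2\le C\tau$, by (7). Finally, $\delta(h)\le C$ by (2). ∎

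### 5.3 Proof of Theorem 4.1

We may assume $f(x)>0$, since (3) is trivial otherwise. The weights are nonnegative, so $|r_n|\le1$ and $\varphi_n=r_nf_n$. Both facts remain true when $f_n=0$, because all weights then vanish. Therefore
$$f\,(r_n-r)=(\varphi_n-\varphi)-r_n\,(f_n-f),$$
and so
$$f^2\,\mathbb E(r_n-r)^2\le2\,\mathbb E(\varphi_n-\varphi)^2+2\,\mathbb E(f_n-f)^2.$$
Each expectation on the right is a squared bias plus a variance. The squared bias is at most $Ch^4$ by Lemma 3.1. The variance is at most $C\tau$ by Lemma 3.2(ii), with $u(y)=y$ or $u(y)=1$. This proves (3). If $f>0$ on the compact manifold $\mathcal M$, then $\min f>0$, and (4) follows. ∎

### 5.4 Proof of Lemma 3.3

Put $m=\mathbb EW_1$, $\zeta_k=(W_k-m)/n$ and $D_k=\zeta_1+\dots+\zeta_k$, so that $D_0=0$ and $D_n=D$. By (7), and by Lemma 3.2(ii) for a sample of size $k\le n$,
$$|\zeta_k|\le\frac{W_k+m}n\le C\tau,\qquad \mathbb ED_k^2\le\frac{Ck}{n^2h^d}\le C\tau.\tag{8}$$

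Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz, and write
$$\psi(D_{k-1})=\psi(0)+\sum_{i<k}\big(\psi(D_i)-\psi(D_{i-1})\big).$$
The $i$th summand is $\mathcal F_1^i$-measurable and has absolute value at most $C(1+W_i)/n$. Applying Lemma 3.2(i) to each summand gives
$$|\mathrm{Cov}(\psi(D_{k-1}),W_k)|\le C\tau\delta(h).\tag{9}$$

Define $G$ by $G(0)=G'(0)=0$ and $G''(s)=\min\{1,|s|\}$. Then $G'$ is 1-Lipschitz, and
$$G(s)=s^2\int_0^1(1-t)\min\{1,t|s|\}\,dt\ge\tfrac16\min\{s^2,|s|^3\}.$$
Taylor's formula and (8) give
$$
\begin{aligned}
G(D_k)-G(D_{k-1})&\le G'(D_{k-1})\,\zeta_k+\tfrac12\big(|D_{k-1}|+|\zeta_k|\big)\zeta_k^2\\
&\le G'(D_{k-1})\,\zeta_k+\frac{C\tau}n\big(|D_{k-1}|+\tau\big)(W_k+m).
\end{aligned}
$$
By (9) with $\psi=G'$, the first term has expectation at most $C\tau\delta(h)/n$. For the second term, (9) with $\psi=|\cdot|$, together with (2), (8) and $\tau\le1$, gives
$$\mathbb E\big[(|D_{k-1}|+\tau)(W_k+m)\big]=\mathrm{Cov}(|D_{k-1}|,W_k)+2m\big(\mathbb E|D_{k-1}|+\tau\big)\le C\sqrt\tau.$$
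Summing over $k\le n$ yields $\mathbb EG(D)\le C\tau(\delta(h)+\sqrt\tau)$. ∎

### 5.5 Proof of Proposition 4.1

Here $x$ is fixed, and the constants in $O(\cdot)$ may depend on it. By Lemma 3.1, $m=\mathbb Ef_n\to f(x)>0$. For large $n$, set
$$\bar r=\frac{\mathbb E\varphi_n}m\in[-1,1],\qquad e=r_n-\bar r,\qquad L=\varphi_n-\bar rf_n=\frac1n\sum_{i=1}^n(Y_i-\bar r)W_i.$$
Then $|e|\le2$, $\mathbb EL=0$ and $L=f_ne$. Since $f_n=m+D$,
$$m\,e=L-eD.\tag{10}$$
Lemma 3.2(ii), with $u(y)=(y-\bar r)/2$ and with $u=1$, shows that $\|L\|_2$ and $\|D\|_2$ are $O(\sqrt\tau)$. By (10), so is $\|e\|_2$.

**Proof of (5).** Taking expectations in (10) gives $|\mathbb Ee|\le\|e\|_2\|D\|_2/m=O(\tau)$. By Lemma 3.1,
$$\bar r-r=\frac{(\mathbb E\varphi_n-\varphi)-r\,(\mathbb Ef_n-f)}m=b\,h^2+o(h^2).$$
Adding the two estimates gives (5).

**Proof of (6).** For $0<\varepsilon\le1$, separating the cases $|D|\le\varepsilon$ and $|D|>\varepsilon$ gives
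$$e^2D^2\le\varepsilon^2e^2+4\varepsilon^{-1}\min\{D^2,|D|^3\}.$$
By Lemma 3.3 and (2), the last term has expectation $o(\tau)$. Since $\mathbb Ee^2=O(\tau)$ and $\varepsilon$ is arbitrary, $\|eD\|_2=o(\sqrt\tau)$. Hence (10), Lemma 3.2(ii) and (2) give
$$m^2\,\mathbb Ee^2=\mathbb EL^2+o(\tau)=n^{-1}\,\mathbb E\big[(Y_1-\bar r)^2W_1^2\big]+o(\tau).$$
By (1) and dominated convergence,
$$h^d\,\mathbb E\big[(Y_1-\bar r)^2W_1^2\big]=\int_{B(1)}K^2(\|v\|)\,\frac{\sigma_2f-2\bar r\varphi+\bar r^2f}{\theta_x}\big(\exp_x(hv)\big)\,dv\ \longrightarrow\ f(x)^2C_2.$$
Thus $\mathbb Ee^2=(C_2+o(1))\tau$. Since $V(r_n)=\mathbb Ee^2-(\mathbb Ee)^2$ and $\mathbb Ee=O(\tau)$, this proves (6). ∎

### 5.6 Proofs of Corollary 4.1 and Theorem 4.2

The square of (5) is $C_1h^4+o(h^4+\tau)$. Adding (6) gives the expansion of the MSE. The derivative of $C_1h^4+C_2/(nh^d)$ changes sign once, from negative to positive, at $h^{d+4}=dC_2/(4nC_1)$. This proves the corollary. Theorem 4.2 follows from (3), (4) and Markov's inequality. ∎

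### 5.7 Examples for Section 2.5 and Remark 4.2

Take the circle $\mathcal M=\mathbb R/\mathbb Z$ and $K(t)=\max\{1-t,0\}$. Let the $X_t$ be i.i.d. Let the $U_t$ be i.i.d. uniform on $[0,1]$ and independent of $(X_t)$.

**(a) Mixing of $(X_t)$ alone is not enough.** Let $f=1$ and $Y_t=U_0$ for all $t$, so that $r=1/2$. Under H3, $r_n(x)=U_0$ with probability $1-(1-2h)^n\to1$. The MSE therefore tends to $1/12$.

**(b) Positivity of $f$ is needed in (4).** Let $f(x)=2\sin^2(\pi x)$, $Y_t=U_t-1/2$ and $h=n^{-1/3}$, so that $r=0$. At $x=0$ we have $n\,\mathbb P(W_1>0)\to\lambda=4\pi^2/3$. With probability tending to $\lambda\exp(-\lambda)$, exactly one weight is positive, and $r_n(0)$ is then the corresponding $Y_i$. Hence $\liminf MSE(0)\ge\lambda\exp(-\lambda)/12>0$.

**(c) The two statements in Remark 4.2.** Let $f=1$, $Y_t=U_t$ and $2h=(\log\log n)/n$ for large $n$. Then H1–H6 hold, $r=1/2$, and
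$$q:=\mathbb P(f_n(x)=0)=(1-2h)^n\sim1/\log n.$$
The bias equals $-q/2$, which is not $O(h^2)$.

Next, take $N=\lfloor1/(2h)\rfloor$ disjoint open arcs of length $2h$. Each contains no observation with probability $q$. These events are pairwise negatively correlated, since $(1-4h)^n\le q^2$. By Chebyshev's inequality, some arc is empty with probability at least $1-1/(Nq)\to1$. At the centre of an empty arc $r_n=0$, so $\sup_x|r_n(x)-r(x)|\ge1/2$ with probability tending to one.

## References

Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes: Estimation and Prediction*, 2nd edn, Springer.

Collomb, G. (1977), 'Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé', *C. R. Acad. Sci. Paris* **285**, 289–292.

Doukhan, P. and Lang, G. (2009), 'Evaluation for moments of a ratio with application to regression estimation', *Bernoulli* **15**(4), 1259–1286.

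Doukhan, P. and Louhichi, S. (2001), 'Functional estimation of a density under a new weak dependence condition', *Scandinavian Journal of Statistics* **28**(2), 325–341.

Henry, G. and Rodriguez, D. (2009), 'Robust nonparametric regression on Riemannian manifolds', *Journal of Nonparametric Statistics* **21**(5), 611–628.

Mardia, K. V. and Jupp, P. E. (2000), *Directional Statistics*, Wiley.

Nefzi, W., Yao, A.-F. and Khardani, S. (2025), 'Nonparametric regression on Riemannian manifold under α-mixing process', preprint, hal-04896373.

Pelletier, B. (2005), 'Kernel density estimation on Riemannian manifolds', *Statistics & Probability Letters* **73**(3), 297–304.

Pelletier, B. (2006), 'Non-parametric regression estimation on closed Riemannian manifolds', *Journal of Nonparametric Statistics* **18**(1), 57–67.

Pennec, X. (2006), 'Intrinsic statistics on Riemannian manifolds: Basic tools for geometric measurements', *Journal of Mathematical Imaging and Vision* **25**, 127–154.

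Rio, E. (1995), 'About the Lindeberg method for strongly mixing sequences', *ESAIM: Probability and Statistics* **1**, 35–61.
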